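# LCPs on which Lemke's algorithm is monotone: an exact criterion and sharper pivot bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Adler, Cottle and Pang showed that Lemke's Algorithm (Scheme 1) solves a Linear Complementarity Problem in at most $s+1$ pivots if its covering vector is an extended $s$-step vector. We replace their hypothesis by a weaker one. For an arbitrary matrix, it is necessary and sufficient for the algorithm to be monotone for every constant vector, meaning that the artificial variable always decreases and the $z$-variables never do. Under this condition the number of pivots is at most one more than the clique number of an explicit graph, and the bound is attained when the data are in general position. We also show that, for problems of order $n$, the original bound $s+1$ improves to $\lfloor n/(n-s+1)\rfloor+1$ whenever the set of extended $s$-step vectors has an interior point. This bound is sharp for all $n$ and $s$.

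**Mathematics Subject Classification** 90C33

## 1 Introduction

Lemke's Scheme 1 [10], abbreviated LS1, can take exponentially many pivots [12] on the Linear Complementarity Problem (LCP)

$$0\le z\perp q+Mz\ge 0. \tag{1}$$

A suitable covering vector sometimes prevents this. Pang and Chandrasekaran [14] proved that $n+1$ pivots suffice when $M$ is nondegenerate and the covering vector is an $n$-step vector, and Chu [3] removed the nondegeneracy assumption. Morris and Lawrence [11] tied the **P**-matrices having such vectors to the transposes of hidden Minkowski matrices, and Pang and Han [15] treated related quadratic programs with bounded variables. The closest earlier result is Theorem 1 of Adler, Cottle and Pang [1]: with an extended $s$-step vector, LS1 finds a solution in at most $s+1$ pivots.

These bounds for LS1 hold because the $z$-variables never decrease. For the lasso with a positive definite Gram matrix, the corresponding condition is known to be necessary as well as sufficient [6,8]. We know of no earlier characterization for general matrices.

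Section 2 gives one. The vector $d$ need not equal a nonnegative combination of the columns of each principal submatrix. It is enough to have equality in *one prescribed row at a time*, with inequalities in the other rows, and this is also necessary. The resulting theorem contains [1, Theorem 1]. Section 3 shows that it applies to open sets of matrices having no extended $s$-step vector for any $s$. Section 4 characterizes the case in which the artificial variable is allowed to increase. Section 5 returns to the hypotheses of [1] and lowers the bound $s+1$ when the extended $s$-step vectors span a space of large dimension.

### Terminology and notation

We mostly follow [1,5]. Let $\mathbf N=\{1,\dots,n\}$ and let $\mathcal N$ be the family of its nonempty subsets. We write $\sigma(x)$ for the support of $x$, $e$ for a vector of ones, and $e_j$ for a unit vector. The sets $\alpha\cup\{j\}$ and $\alpha\setminus\{j\}$ are abbreviated $\alpha+j$ and $\alpha-j$. The largest size of a clique in a graph $G$ is $\omega(G)$.

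Given a covering vector $d\in\mathbb R^n_{++}$, LS1 works with the system

$$w=q+dz_0+Mz,\qquad w,z,z_0\ge0,\qquad z^{\mathrm T}w=0. \tag{2}$$

If $q\ge 0$, no pivot is made. Otherwise the first pivot makes $z_0$ basic and expels a variable $w_i$ for which $q_i/d_i$ is least. Thereafter the complement of the variable just expelled is increased at unit rate, and the minimum ratio test selects the next variable to expel. This motion is an *edge*; it may have length zero. The algorithm stops when $z_0$ is expelled or when an edge is unblocked (a secondary ray).

A *run* is an execution of LS1 for some $q$, with ties broken in any manner. The term *$z$-variable* refers to $z_1,\dots,z_n$. A run is *monotone* if, on each of its edges, $z_0$ has a negative rate and every $z$-variable has a nonnegative rate.

For $s\in\mathbf N$, a vector $d>0$ is an *extended $s$-step vector* for $M$ [1] if:

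**(b1)** whenever $1\le|\alpha|\le s$, some $y_\alpha\ge0$ satisfies $M_{\alpha\alpha}y_\alpha=d_\alpha$;

**(b2)** whenever $|\alpha|=s$, some $y_\alpha\ge0$ satisfies $M_{\alpha\alpha}y_\alpha=d_\alpha$ and $M_{\bullet\alpha}y_\alpha\ge d$.

The set of these vectors is $\mathcal D(s,M)$. It is convex, because each requirement places $d$ in a convex cone. The class $\mathcal{SP}$ consists of the matrices with $\mathcal D(s,M)\neq\emptyset$ for some $s$.

## 2 A new matrix class $\mathcal{SP}^*$

Our condition on $M\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n_{++}$ is the following.

**(c)** For every $\alpha\in\mathcal N$ and every $i\in\alpha$, there is $y_\alpha\ge0$ with $M_{\alpha\alpha}y_\alpha\ge d_\alpha$ and $M_{i\alpha}y_\alpha=d_i$.

To count pivots, we use the matrix $A$ with entries

$$a_{ij}=\frac{m_{jj}}{d_j}-\frac{m_{ij}}{d_i}.$$

Its diagonal is zero, and for every $y$,

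$$(Ay)_j-(Ay)_i=\frac{(My)_i}{d_i}-\frac{(My)_j}{d_j}. \tag{3}$$

Let $G=G(M,d)$ be the graph on $\mathbf N$ in which distinct $i$ and $j$ are adjacent unless $a_{ij}$ and $a_{ji}$ are both negative. For $\alpha\in\mathcal N$, put

$$L(\alpha)=\{y:\ \sigma(y)\subseteq\alpha\ \text{ and }\ Ay\text{ is constant on }\alpha\}.$$

By (3), the second requirement says that $(My)_\alpha=\lambda d_\alpha$ for some real $\lambda$, the *level* of $y$. An *equalizer* of $\alpha$ is a nonzero nonnegative vector in $L(\alpha)$. The set $\alpha$ *admits* $j\notin\alpha$ if it has an equalizer $y$ with $(Ay)_j>(Ay)_i$ for $i\in\alpha$.

A *chain* is a sequence $(i_1,\dots,i_m)$ of distinct indices such that $\{i_1,\dots,i_t\}$ admits $i_{t+1}$ for each $t<m$. It *covers* the set $\{i_1,\dots,i_m\}$. This last set is not required to have an equalizer. Let $\ell=\ell(M,d)$ be the greatest length of a chain.

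Finally, $(M,d)$ is in *general position* if replacing any one column of any $M_{\alpha\alpha}$ by $d_\alpha$ gives a nonsingular matrix. In that case every equalizer of $\alpha$ has support exactly $\alpha$.

**Theorem 1** *Let $M\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n_{++}$. All runs of LS1 with covering vector $d$, for all $q\in\mathbb R^n$, are monotone if and only if* (c) *holds. In that case every run ends with a solution of* (1), *and the largest number of pivots in a run is exactly $\ell+1$. Moreover, under* (c):

*(i) $\ell\le\omega(G)$;*

*(ii) $\ell=\omega(G)$ if $(M,d)$ is in general position;*

*(iii) $\ell\le s$ if the requirement in* (b2) *is met by every clique $\alpha$ of $G$ with $|\alpha|=s$.*

The proof uses four lemmas. The first relates chains to runs and needs no hypothesis. Its part (b) is the rate computation used in [1].

**Lemma 2** *Let $(i_1,\dots,i_m)$ be a chain covering $\gamma$.*

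*(a) $L(\gamma)$ is a line, spanned by a vector $y$ with $y_{i_m}=1$. We call $y$ the direction of the chain and write $\lambda$ for its level.*

*(b) Suppose a run follows the chain, that is, its first $m$ pivots expel $w_{i_1},\dots,w_{i_m}$. On the next edge the rates of $z$, $z_0$ and $w$ are $y$, $-\lambda$ and $My-\lambda d$. In particular, $w_j$ has a negative rate exactly when $(Ay)_j>(Ay)_{i_1}$.*

*(c) For some $q$, the run follows the chain with no ties in its first $m$ pivots. If $y\not\ge0$, then $q$ can be chosen so that, in addition, the next pivot expels a $z$-variable.*

*Proof* (a) This is clear for $m=1$. For $m>1$, the space $L(\gamma)$ is nonzero, being defined by $m-1$ equations in $m$ unknowns. A vector of $L(\gamma)$ whose $i_m$-component vanishes lies in $L(\gamma-i_m)$. By induction it is a multiple of the equalizer by which $\gamma-i_m$ admits $i_m$. That equalizer is not in $L(\gamma)$, so the multiple is zero. This proves (a).

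(b) Along the edge, $w_\gamma$ and the $z$-variables outside $\gamma$ stay at zero, while $z_{i_m}$ has rate 1. Hence the rate of $z$ belongs to $L(\gamma)$ and equals $y$. The rest follows from (2) and (3).

(c) For $m=1$, take $q=-e_{i_1}$. Suppose $q$ works for a chain covering $\gamma$, and let $J\subseteq\mathbf N\setminus\gamma$. Replace $q$ by

$$q-\tau d+\tau\sum_{l\in J}e_l,\qquad \tau>0.$$

This adds $\tau$ to $z_0$ and to each $w_l$ with $l\in J$, and changes nothing else in the first $m$ pivots. If some other basic variable has a negative rate on the next edge, then for large $\tau$ none of the shifted variables attains the minimum ratio.

If $\gamma$ admits $j$, then $y\ge0$, and the choice $J=\mathbf N\setminus(\gamma+j)$ makes $w_j$ the only blocking variable. This gives the first assertion by induction. If $y\not\ge0$, the choice $J=\mathbf N\setminus\gamma$ gives the second. □

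The main task is to show that every chain has a nonnegative direction. For this we need only a homogeneous consequence of (c).

**(c₀)** For every $\alpha\in\mathcal N$ and every $i\in\alpha$, there is a nonzero $y\ge0$ with $\sigma(y)\subseteq\alpha$ and $(Ay)_i\ge(Ay)_l$ for all $l\in\alpha$.

We shall use the theorem of Hartman and Stampacchia [7]: if $f$ is a continuous vector field on a nonempty compact convex set $K$ in Euclidean space, then some $x\in K$ satisfies $f(x)^{\mathrm T}(\tilde x-x)\le0$ for all $\tilde x\in K$. When $K$ is a product of standard simplices, this says that each block of $x$ is supported on indices maximizing the corresponding block of $f(x)$.

**Lemma 3** *Assume* (c₀), *and let $h\in\gamma\in\mathcal N$. Suppose that some chain beginning with $h$ covers $\gamma$, or that $a_{lh}>0$ for all $l\in\gamma-h$. Then no nonzero $u\ge0$ with $\sigma(u)\subseteq\gamma$ satisfies*

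$$(Au)_l\ge(Au)_h\ \ \text{for all }l\in\gamma,\qquad (Au)_l>(Au)_h\ \ \text{for all }l\in\sigma(u). \tag{4}$$

*Proof* Suppose $u$ exists. Then $h\notin\sigma(u)$, so $m=|\gamma|\ge2$. Number $\gamma$ as $1,\dots,m$ with $h=1$, using the order of the chain in the first case. Restrict all vectors to $\gamma$. Let $B$ have the rows

$$B_{l\bullet}=A_{l\gamma}-A_{1\gamma},\qquad l=2,\dots,m.$$

Let $\Delta$ be the standard simplex on $\{2,\dots,m\}$, and let $\Delta'$ be its face of vectors supported in $\sigma(u)$.

Take $x\in\Delta$ and put $i=\max\sigma(x)$. We claim that $(B^{\mathrm T}x)_l>0$ for some $l<i$. In the second case of the lemma, $l=1$ works. In the first case, let $y$ be the equalizer by which $\{1,\dots,i-1\}$ admits $i$. Then $x^{\mathrm T}By=x_iB_{i\bullet}y>0$, which proves the claim. By compactness, there is $\varepsilon>0$ such that

$$\max_{1\le l<i\le m}x_i\,(B^{\mathrm T}x)_l\ge2\varepsilon\qquad\text{for all }x\in\Delta. \tag{5}$$

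Choose $\eta>0$ so that all entries of $\eta B$ have absolute value at most $\varepsilon$. For $(x,x')\in\Delta\times\Delta'$, define

$$p=x+\eta x',\qquad v=B^{\mathrm T}p,\qquad f_l=\min\{v_l,\ \varepsilon/l\}\quad(l=2,\dots,m).$$

The Hartman–Stampacchia theorem gives a pair $(x,x')$ such that

- every index in $\sigma(x)$ maximizes $f_l$ over $\{2,\dots,m\}$;
- every index in $\sigma(x')$ maximizes $v_l$ over $\sigma(u)$.

By (4), $v^{\mathrm T}u=p^{\mathrm T}Bu>0$. Thus $v_l>0$ for some $l\in\sigma(u)$, and both maxima are positive. It follows that $v$ is positive on $\sigma(p)$.

Next take $l<i$ attaining the maximum in (5). Then $x_i>0$ and $(B^{\mathrm T}x)_l\ge2\varepsilon$, so $v_l\ge\varepsilon$. If $l\ge2$, we obtain $f_l=\varepsilon/l>\varepsilon/i\ge f_i$, although $i$ maximizes $f$. Hence $l=1$, and $v$ is positive on $\alpha=\{1\}\cup\sigma(p)$.

Apply (c₀) to $\alpha$ and the index 1. It gives a nonzero $y\ge0$, supported in $\alpha$, with $B_{l\bullet}y\le0$ for all $l\in\sigma(p)$. Then $0<v^{\mathrm T}y=p^{\mathrm T}By\le0$, a contradiction. □

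We use Lemma 3 mainly as follows. If $Au$ attains its maximum over $\gamma$ at every index of $\sigma(u)$ but is not constant on $\gamma$, then (4) holds for any minimizing index $h$. Arguing from a worst row in this way is familiar from anti-coordination games [9], where the required property of all rows is assumed. Here Lemma 3 supplies it for the first index of a chain, so we must be able to restart a chain from its later indices.

**Lemma 4** *Assume* (c₀), *and let $(i_1,\dots,i_m)$ be a chain covering $\gamma$.*

*(a) The set $\gamma$ has an equalizer $u$. Equivalently, the direction of the chain is nonnegative.*

*(b) For each $t$, some chain within $\gamma$ begins with $i_t$, contains $(i_t,\dots,i_m)$ as a subsequence, and covers a set having $u$ as an equalizer.*

*Proof* We prove both parts by induction on $m$, the case $m=1$ being trivial. Write the chain as $(1,\dots,m)$.

We first construct chains $C_1,\dots,C_m$. For $t<m$, apply (b) to $(1,\dots,m-1)$. The resulting chain from $t$ shares its equalizer with $\gamma-m$, so $m$ may be appended to it. For $t=m$, start with the one-term chain $(m)$. In either case, extend the chain within $\gamma$ for as long as possible, and call the result $C_t$. It begins with $t$ and contains $(t,\dots,m)$ as a subsequence.

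Let $k$ be the least index such that $C_k$ does not cover $\gamma$, with $k=m+1$ if there is none. Choose $u$ as follows.

- If $k\le m$, the set covered by $C_k$ has an equalizer $u$, by induction. Since $C_k$ cannot be extended, $Au$ attains its maximum over $\gamma$ at every term of $C_k$.
- If $k=m+1$, the Hartman–Stampacchia theorem gives $u$ in the standard simplex on $\gamma$ such that $Au$ attains its maximum over $\gamma$ throughout $\sigma(u)$.

In both cases the maximum is attained throughout $\sigma(u)\cup\{k,\dots,m\}$. If $Au$ were not constant on $\gamma$, it would have a minimizing index $h<k$, and (4) would hold. But $C_h$ begins with $h$ and covers $\gamma$, which contradicts Lemma 3. Thus $u$ is an equalizer of $\gamma$, proving (a).

For $t\le k$, the chain $C_t$ satisfies (b). For $t>k$, apply the induction hypothesis (b) to the shorter chain $C_k$, in which $t,\dots,m$ occur in this order. □

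**Lemma 5** *Assume* (c₀). *If $i$ precedes $j$ in a chain, then $a_{ij}\ge0$. Furthermore, assertions (i)–(iii) of Theorem 1 hold.*

*Proof* Truncate the chain at $j$, and let it cover $\gamma$. Choose $h\in\gamma$ minimizing $a_{hj}$, and suppose $a_{hj}<0$. By Lemma 4(b), some chain within $\gamma$ begins with $h$ and contains $j$. On the set it covers, $u=e_j$ satisfies (4), contrary to Lemma 3. Hence $a_{ij}\ge0$. In particular, every chain covers a clique, which proves (i).

For (ii), general position makes all off-diagonal entries of $A$ nonzero, since $a_{ij}=0$ would make $e_j$ an equalizer of $\{i,j\}$. If $i$ and $j$ are adjacent, we may therefore assume $a_{ji}>0$. Then $(i,j)$ is a chain, so $a_{ij}>0$ as well.

Now let $\gamma$ be a clique. Take a chain that cannot be extended within $\gamma$, and let $u\ge0$ be its direction. Then $Au$ attains its maximum over $\gamma$ throughout $\sigma(u)$. By the second case of Lemma 3, $Au$ is constant on $\gamma$. General position gives $\sigma(u)=\gamma$, so the chain covers $\gamma$. This proves (ii).

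For (iii), a chain of length $s$ covers a clique $\alpha$. By Lemma 2(a), the vector supplied by (b2) is, up to scaling, the only equalizer of $\alpha$. Since it satisfies $My\ge d$, the set $\alpha$ admits no index. □

*Proof of Theorem 1* Suppose (c) holds. Then (c₀) holds by (3), so Lemmas 4 and 5 apply.

We first check that every equalizer has positive level; this is the standard argument for strict semimonotonicity [4]. Otherwise, choose a nonzero $y\ge0$ of minimal support $\alpha$ subject to $(My)_\alpha\le0$. By (c), some $y'\ge0$ supported in $\alpha$ has $(My')_\alpha>0$. Let $\tau>0$ be the largest number with $y-\tau y'\ge0$. Then $M(y-\tau y')$ is negative on $\alpha$. So $y-\tau y'$ is nonzero and has smaller support, a contradiction.

Suppose a run has followed a chain, as every run with $q\not\ge0$ has after its first pivot. By Lemmas 2(b) and 4(a), on the next edge no $z$-variable has a negative rate, while $z_0$ does. The edge is therefore blocked. The next pivot expels either $z_0$ or a variable $w_j$ such that $j$ extends the chain. Thus the run is monotone and reaches a solution in at most $\ell+1$ pivots. Lemma 2(c), applied to a longest chain, shows that this number is attained. Lemma 5 gives (i)–(iii).

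Conversely, suppose all runs are monotone. By Lemma 2, every chain has direction $y\ge0$ and level $\lambda>0$. Given $i\in\alpha$, take a chain that begins with $i$ and cannot be extended within $\alpha$. Then $(My)_\alpha\ge\lambda d_\alpha$, with equality in row $i$. The vector $y_\alpha/\lambda$ verifies (c). □

*Remark 6* Theorem 1 contains [1, Theorem 1]. Let $d\in\mathcal D(s,M)$ and $i\in\alpha$. If $|\alpha|\le s$, then (b1) supplies the vector required in (c). Otherwise, apply (b2) to an $s$-element subset of $\alpha$ containing $i$. Thus (c) holds, and (iii) gives the bound $s+1$.

Let $\mathcal{SP}^*$ be the class of matrices satisfying (c) for some $d>0$. Given such a $d$, LS1 solves every LCP $(q,M)$ in strongly polynomial time, with no anti-cycling rule. The solution it finds has at most $\omega(G)$ positive components. The form of (c) also shows that, for any $M$, the covering vectors making all runs monotone are the positive vectors of a polyhedral cone.

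## 3 Discussion with examples

We now compare $\mathcal{SP}^*$ with the earlier classes.

• **P-matrices.** Under (c), the last paragraph of the proof of Theorem 1 gives, for each $i\in\alpha$, a solution of the LCP $(-d_\alpha,M_{\alpha\alpha})$ with zero slack in row $i$. If $M\in\mathbf P$, this LCP has only one solution, so all its slacks vanish. For **P**-matrices, (c) is therefore the $n$-step condition of [14]. The new matrices lie outside **P**.

• **A family for every graph.** Let $H$ be any graph on $\mathbf N$, and let $0\le\kappa<1$. Suppose $M\ge0$ has unit diagonal and

$$\sum_{j:\,ij\in H}m_{ij}\le\kappa\ \ \text{for all }i,\qquad m_{ij}>\frac1{1-\kappa}\ \ \text{for distinct nonadjacent }i,j. \tag{6}$$

Then $G(M,e)=H$, and $d=e$ satisfies (c). To see this, let $\gamma$ be a maximal clique of $H$ within $\alpha$ that contains $i$. The contraction $y\mapsto e-(M_{\gamma\gamma}-I)y$ maps $[1-\kappa,1]^\gamma$ into itself, so $M_{\gamma\gamma}y=e$ has a solution in this box. Each $j\in\alpha\setminus\gamma$ has a nonneighbor in $\gamma$, whence $M_{j\gamma}y>1$.

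The same box contains an equalizer $y$ of any clique $\gamma$, and a common neighbor $j$ of $\gamma$ has $M_{j\gamma}y\le\kappa<1$. Hence every ordering of a clique is a chain, and the worst case of LS1 is exactly $\omega(H)+1$ pivots. For $\kappa>0$, the family (6) has nonempty interior.

• **Matrices outside $\mathcal{SP}$.** In (6), take $\kappa<1/2$, with $m_{ij}=0$ on edges and $m_{ij}=2$ on nonedges. For $q=-e$, LCPs with matrices of this type were related to independent sets in [2,13]. We claim that $M\notin\mathcal{SP}$ if $H$ has an induced cycle of length five.

In that case, after reordering, $M$ has as a principal submatrix the circulant $M'$ with first row $(1,2,0,0,2)$. An extended $s$-step vector for $M$ restricts to an extended $\min\{s,5\}$-step vector for $M'$. Averaging its cyclic shifts shows that $e$ is such a vector too. For $\alpha=\{1,\dots,t\}$ and $t=1,2,3,4$, the unique solutions of $M'_{\alpha\alpha}y=e$ are

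$$1,\qquad \tfrac13(1,1),\qquad \tfrac17(1,3,1),\qquad(-1,1,1,-1).$$

The first three give $M'_{4\alpha}y=0$, $0$ and $2/7$, so (b2) fails for $s\le3$. The last violates (b1) for $s\ge4$.

This argument excludes all nonzero nonnegative vectors for $M'$. The principal minors of $M'$ are odd, hence nonzero, so (b1) and (b2) pass to limits of normalized vectors for matrices tending to $M'$. Thus all matrices near $M$ are also outside $\mathcal{SP}$. Consequently, $\mathcal{SP}^*\setminus\mathcal{SP}$ has nonempty interior for every $n\ge5$.

## 4 Relaxing condition (c)

The pivot count does not depend on $z_0$ decreasing. When that requirement is removed, the exact condition is (c₀). By (3) and Ville's theorem of the alternative, (c₀) can be stated as follows:

*In no principal submatrix of $\operatorname{diag}(d)^{-1}M$ is one row greater, in every component, than a convex combination of the other rows.*

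**Theorem 7** *Let $M\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n_{++}$. Condition* (c₀) *holds if and only if no run of LS1, for any $q$, ever expels a $z$-variable. In that case every run ends after at most $\ell+1\le\omega(G)+1$ pivots, with a solution or on a secondary ray. All runs then end with a solution if and only if the direction of every chain that cannot be extended has positive level.*

*Proof* Under (c₀), all directions of chains are nonnegative by Lemma 4. By Lemma 2(b), a run therefore follows a chain until it stops, and it expels no $z$-variable. Lemma 5 gives the bound.

Conversely, if no run expels a $z$-variable, Lemma 2(c) shows that all directions are nonnegative. The direction of a chain that begins with $i$ and cannot be extended within $\alpha$ then verifies (c₀).

Finally, under (c₀), the edge after a chain is unblocked exactly when the chain cannot be extended and $\lambda\le0$. Every chain is followed by some run, which proves the last assertion. □

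*Remark 8* The direction of an unblocked edge is a nonzero solution of the LCP $(-\lambda d,M)$, where $-\lambda\ge0$. So under (c₀), all runs end with a solution if $M$ is $d$-regular, that is, if the LCP $(\tau d,M)$ has only the zero solution for every $\tau\ge0$.

*Remark 9* Theorem 7 allows negative diagonal entries, which (c) excludes. For
$$M=\begin{bmatrix}-1&2\\-2&3\end{bmatrix},\qquad d=e,$$
we have $a_{12}=a_{21}=1$, and $(1,1)$ is an equalizer of level 1. Every LCP with this matrix is solved in at most three pivots.

## 5 Sharpening the bound under (b1) and (b2)

We now keep the hypotheses of [1]. Condition (b2) turns out to restrict the cliques of $G$ much more than Theorem 1(iii) suggests.

**Theorem 10** *Let $d\in\mathcal D(s,M)$, and let $r$ be the dimension of the linear span of $\mathcal D(s,M)$. If $r\ge s$, then for every $q$, LS1 with covering vector $d$ solves* (1) *in at most*

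$$n-r+\left\lfloor\frac r{r-s+1}\right\rfloor+1$$

*pivots. In particular, if $\mathcal D(s,M)$ has an interior point, the number of pivots is at most*

$$\left\lfloor\frac n{n-s+1}\right\rfloor+1. \tag{7}$$

*The bound* (7) *also holds, whatever $r$ is, if $M_{\alpha\alpha}$ is nonsingular and $(M_{\alpha\alpha})^{-1}d_\alpha>0$ whenever $1\le|\alpha|\le s$.*

The quantity (7) is smaller than $s+1$ for all $1<s<n$. It equals 2 when $s\le(n+1)/2$.

For the proof, note that $L(\alpha)$, admission and the graph depend only on $A$. They make sense for any matrix with zero diagonal. Call $\alpha$ *positive* if $L(\alpha)$ is a line spanned by a vector that is positive on $\alpha$. A pair $\{i,j\}$ is positive exactly when $a_{ij}a_{ji}>0$. For such a pair, adjacency means that both entries are positive.

**Lemma 11** *Let $A$ have zero diagonal and index set $V$, where $|V|\ge3$ and all nonempty proper subsets of $V$ are positive. Let $C$ be a clique with $|C|\ge2$, and let $j\in C$. Suppose that every index outside $C$ that is adjacent to all of $C-j$ is also adjacent to $j$. Then $V-l$ admits $l$ for some $l\in C$.*

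*Proof* We use induction on $|V|$. Fix $i\in C-j$.

Suppose first that $C=\{i,j\}$ and that every other index is adjacent to $j$ but not to $i$. An equalizer $y$ of $V-j$ then satisfies $(Ay)_j>0\ge(Ay)_i$, so $V-j$ admits $j$.

Otherwise choose $k\notin\{i,j\}$ as follows. If $|C|\ge3$, take $k\in C$. If $|C|=2$, take $k$ adjacent to both or neither of $i$ and $j$; the hypothesis ensures that such a $k$ exists. In each case the entries $a_{lk}$ with $l\in C-k$ have a common sign $\theta\in\{1,-1\}$. Define a matrix $\widehat A$ on $V-k$, again with zero diagonal, by

$$\widehat a_{hl}=\theta\left(\frac{a_{hl}-a_{kl}}{a_{hk}}+\frac{a_{kl}}{a_{lk}}\right).$$

If $\widehat y$ is the restriction of $y$ to $V-k$, then for $h\ne k$,

$$\frac{(Ay)_h-(Ay)_k}{a_{hk}}=\theta(\widehat A\widehat y)_h+y_k-\sum_{l\ne k}\frac{a_{kl}}{a_{lk}}\,y_l. \tag{8}$$

Hence restriction maps $L(\gamma+k)$ bijectively onto the space $\widehat L(\gamma)$ defined by $\widehat A$, for each nonempty $\gamma\subseteq V-k$. So all nonempty proper subsets of $V-k$ are positive for $\widehat A$. Put

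$$W=\{h\ne k:\ \theta a_{hk}>0\}\supseteq C-k.$$

By (8), for $h\in W\setminus\gamma$, the set $\gamma+k$ admits $h$ for $A$ exactly when $\gamma$ admits $h$ for $\widehat A$. It therefore suffices to prove the conclusion for $\widehat A$ and $C-k$.

With $p_l=a_{lk}/a_{kl}>0$, the definition of $\widehat A$ gives

$$p_l\,\theta a_{hk}\,\widehat a_{hl}=p_la_{hl}+a_{hk}-a_{lk}. \tag{9}$$

Adding the same identity with $h$ and $l$ interchanged yields

$$p_l\,\theta a_{hk}\,\widehat a_{hl}+p_h\,\theta a_{lk}\,\widehat a_{lh}=p_la_{hl}+p_ha_{lh}. \tag{10}$$

If $|V|=3$, then (10) for the pair $i,j$ shows that $\widehat a_{ij}>0$ or $\widehat a_{ji}>0$. This is the desired conclusion.

Let $|V|\ge4$, so that all pairs are positive for $\widehat A$. By (10), the graphs of $A$ and $\widehat A$ agree on $W$. Consider a pair in $V-k$ with exactly one member in $W$, named so that $a_{hk}>0>a_{lk}$. If $a_{hl}>0$, then (9) gives $\theta\widehat a_{hl}>0$. Otherwise $a_{lh}<0$, and (9) with $h$ and $l$ interchanged gives $\theta\widehat a_{lh}>0$. Thus, in the graph of $\widehat A$, such pairs are all adjacent if $\theta=1$ and all nonadjacent if $\theta=-1$.

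We can now verify the hypothesis for $\widehat A$, the clique $C-k$ and the index $j$. An index outside $W$ is adjacent to all or none of $C-k$, so it causes no violation. Suppose $l\in W\setminus C$ is adjacent to all of $C-k-j$. Then $l$ is adjacent to all of $C-j$ in the original graph: if $k\in C$, we have $\theta=1$, and so $l$ is adjacent to $k$. Hence $l$ is adjacent to $j$ in both graphs. The induction hypothesis completes the proof. □

*Proof of Theorem 10* The case $s=1$ follows from Remark 6, so let $s\ge2$.

Suppose first that $\beta\subseteq\mathbf N$ has $b\ge s$ elements and that all its nonempty subsets of size at most $s$ are positive. We claim that every clique $C\subseteq\beta$ satisfies

$$|C|\le\frac b{b-s+1}. \tag{11}$$

We may assume $b>s$ and $|C|\ge2$. By (b2), no $s$-element subset of $\beta$ admits an index. So the hypothesis of Lemma 11 cannot hold on any $V\subseteq\beta$ with $|V|=s+1$. In particular, no such $V$ is a clique, and $|C|\le s$.

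For $j\in C$, let $T_j$ consist of $j$ and of those indices in $\beta\setminus C$ that are adjacent to all of $C-j$ but not to $j$. These sets are pairwise disjoint. If $|T_j|\le b-s$, there is a set $V$ with $|V|=s+1$ and

$$C\subseteq V\subseteq(\beta\setminus T_j)+j.$$

Lemma 11 would apply to it, which is impossible. Hence $|T_j|\ge b-s+1$ for all $j\in C$, and (11) follows.

Taking $\beta=\mathbf N$ and using Theorem 1(i), we obtain the last assertion of the theorem.

For the first assertion, choose by Lemma 2(c) a run that follows a longest chain without ties. Its first $\ell$ pivots are unaffected by a small change in $d$. Hence $\ell(M,d')\ge\ell(M,d)$ for all $d'\in\mathcal D(s,M)$ near $d$. Since $\mathcal D(s,M)$ is convex, we may assume that $d$ lies in its relative interior.

Choose $\beta$ with $|\beta|=r$ such that $x\mapsto x_\beta$ is bijective on the span of $\mathcal D(s,M)$. This span is also the affine hull, because $\mathcal D(s,M)$ is closed under positive scaling. Thus $d_\beta$ is an interior point of the projection of $\mathcal D(s,M)$.

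For $\alpha\subseteq\beta$ with $1\le|\alpha|\le s$, condition (b1) now places $d_\alpha$ in the interior of the cone generated by the columns of $M_{\alpha\alpha}$. So $M_{\alpha\alpha}$ is nonsingular and $(M_{\alpha\alpha})^{-1}d_\alpha>0$, which makes $\alpha$ positive. Theorem 1(i) and (11) give

$$\ell\le\omega(G)\le n-r+\left\lfloor\frac r{r-s+1}\right\rfloor. \qquad\square$$

### Further examples

The bound (7) is attained for all $1\le s\le n$. Partition $\mathbf N$ into $\lfloor n/(n-s+1)\rfloor$ blocks, each of size at least $n-s+1$. Let $M$ be block diagonal with blocks $2ee^{\mathrm T}-I$, and let $d=e$. All principal submatrices of $M$ are nonsingular.

If $\alpha$ meets a block in $t\ge1$ indices, the corresponding components of $y_\alpha=(M_{\alpha\alpha})^{-1}e$ equal $1/(2t-1)>0$. The other indices $j$ of that block have $M_{j\alpha}y_\alpha=2t/(2t-1)>1$. Every $s$-element set meets every block, so $e$ is an interior point of $\mathcal D(s,M)$. Taking one index from each block gives a chain. Some run therefore makes exactly the number of pivots in (7).

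Some assumption beyond (b1) and (b2) is needed for (7). Let

$$m_{ij}=\begin{cases}1&\text{if }i\le j,\\0&\text{if }i>j\text{ and }j<s,\\2&\text{if }i>j\text{ and }j\ge s.\end{cases}$$

For $d=e$, the vectors $y=e_{\max\alpha}$ verify (b1) and (b2), and $(1,\dots,s)$ is a chain. Here some run makes $s+1$ pivots. By Theorem 10, this can happen for $1<s<n$ only when all the extended $s$-step vectors of the matrix lie in one hyperplane.
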